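# The Virtue of Complexity in Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can complex models predict returns when prices are set by rational, competing investors? We solve a market in which Bayesian funds hold disjoint blocks of Gaussian signals, independent across funds and over time. The funds submit market orders and learn from prices and dividends. When the number of signals is proportional to the number of observations, the unique equilibrium price fails to aggregate their information, even with unlimited capital and vanishing noise trading. No fund can then predict returns, but an investor who pools their signals can. For Gaussian coefficients, we derive this investor's limiting out-of-sample performance and prove that complexity has *increasing* returns: if funds have unlimited capital, doubling her signals at least quadruples her $R^2$.

**Keywords:** Market efficiency, information aggregation, machine learning, random matrix theory
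**JEL:** C55, D83, G12, G14

## 1 Introduction

Kelly, Malamud, and Zhou (2024), henceforth KMZ, show that a properly shrunk return prediction model keeps improving as it grows, even when it has more parameters than observations. Their theory takes returns as given. This leaves open a basic question for asset pricing: why does competition not remove the predictability that complex models find?

The answer is not obvious. Martin and Nagel (2022) study Bayesian investors who face a common high-dimensional learning problem. They find no out-of-sample predictability, so in their economy complexity earns nothing.

We study the following thought experiment. An asset pays

$$D_{t+1}=S_t'\beta+\varepsilon_{t+1}, \tag{1}$$

where $S_t$ contains $P$ signals and $\beta$ is unknown. Every signal is followed by some fund, but no fund follows all of them. The funds know the model, share the correct prior, remember everything, and update by Bayes' rule. They are risk neutral and have unlimited capital.

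If $\beta$ were known, each fund would put its own part of $S_t'\beta$ into the price, and returns would be unpredictable. Many small models would add up to the correct large one. Do they still add up to the best large model when $\beta$ must be learned from $T$ observations and $P/T\to c>0$?

We prove that they do not. Efficient learning requires that old dividends be reinterpreted whenever the estimate of $\beta$ changes. A fund can do this for its own signals. For all other signals it has only the old prices, which reflect old estimates. The market therefore learns more slowly than a single model of all the signals, and the difference appears as out-of-sample return predictability.

Our exact solution rests on two simplifications. Signals are Gaussian and independent across funds and over time. Funds take prices as given and submit market orders. Section 5 examines what survives without independence across funds and without price taking.

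The analysis yields three conclusions.

First, the market is inefficient whenever there are at least two funds. The predictable variance of returns has a positive lower bound that depends on neither the funds' holding costs nor the amount of noise trading (Theorem 3). This holds even when every fund already runs a model with more parameters than observations.

Second, with unlimited capital and one signal per fund, *only* complex models predict returns. Any prespecified set of $o(P)$ signals has zero limiting $R^2$, whatever algorithm is applied to it, while the full set has a positive $R^2$. One equilibrium thus produces both the failure of small models reported by Goyal and Welch (2008) and the success of large ones reported by KMZ.

Third, complexity has increasing returns. For Gaussian coefficients we compute the best attainable $R^2$ as a function of the share $q$ of signals used. It is strictly increasing and convex. With unlimited capital it grows at least quadratically (Theorem 5), whereas with exogenous returns it is of order $q$.

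The technical obstacle is that every price depends on every fund's posterior, and every posterior depends on all earlier prices. This is the regress of Townsend (1983). Unknown coefficients multiply unobserved signals, so the economy is not jointly Gaussian and Kalman filtering does not apply. We place no restriction on how funds learn. Instead, we bound the relative entropy between the true equilibrium and two tractable reference economies. This reduces the exact Bayesian equilibrium to one integral equation (Theorem 2).

Our paper is closest to KMZ and to Martin and Nagel (2022). The former's optimal-shrinkage formulas reappear when our funds stop trading, and the latter's conclusion reappears when there is one fund. Simon et al. (2024) extend monotonicity in model size to general targets under a Gaussian ansatz, again with exogenous data. Chen, Kelly, and Malamud (2025) study excess volatility when agents share their information, and Da, Nagel, and Xiu (2022) study statistical limits to arbitrage. Berk (2023) questions whether the KMZ setting is compatible with equilibrium. Nagel (2025) disputes the interpretation of their evidence. Our contribution is theoretical and takes no position on that evidence.

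Prices aggregate dispersed information in Grossman (1976), in Hellwig (1980) as noise vanishes, and under broad conditions in the large markets of Lambert, Ostrovsky, and Panov (2018). Traders in these papers know the coefficients. Other routes to inefficiency use costly information (Grossman and Stiglitz, 1980) or restricted models and algorithms (Nielsen, 2022; Molavi, Tahbaz-Salehi, and Vedolin, 2024; Ellis, Piccione, and Zhang, 2026). Kearns, Roth, and Ryu (2025) show that learners with different features can approach the pooled model by passing fitted predictions along a sufficiently deep network. Our funds see only the historical price.

Two mathematical precedents also deserve credit. With one signal per fund and vanishing noise, our equation becomes the known learning curve of online Bayesian algorithms (Opper, 1998; Manoel et al., 2017). Those algorithms discard old data by design, while here the curve arises among agents who discard nothing. Our use of relative entropy for small groups is in the spirit of work on propagation of chaos, such as Lacker (2023).

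Section 2 describes the economy and Section 3 solves it. Section 4 derives the consequences for return prediction. Section 5 considers other trading behavior, and Section 6 concludes. All proofs are in the Appendix.

## 2 Environment

### 2.1 Asset Dynamics

**Assumption 1** *At each date $t=0,1,\dots$, a one-period claim to the dividend (1) is traded. Here $S_t\sim\mathcal N(0,\Psi)$ and $\varepsilon_{t+1}\sim\mathcal N(0,1)$. The coefficients are $\beta_i=B_i/\sqrt P$, where the $B_i$ have a fixed common law with mean zero and variance $b>0$. All of these variables are mutually independent.*

There are $N$ funds. The signals are divided into $N$ blocks of equal size, and fund $j$ observes block $j$. We cover two market structures.

**Assumption 2** *One of the following holds.*

*(C) Complex funds. $N$ is fixed, the $B_i$ are Gaussian, and $\Psi$ is block diagonal. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$. The eigenvalue distribution of every block converges to the same distribution $H$, which has mean one.*

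*(S) Simple funds. $N=P$, $\Psi=I$, and the $B_i$ are Gaussian or bounded.*

The conditions on $\Psi$ in (C) parallel the mixing and weak cross-correlation conditions of KMZ's Theorem 7. Case (S) allows most coefficients to be zero. We write $\kappa=\lim 1/N$ for a fund's share of the signals.

### 2.2 Prices

For a set $A$ of signals, let $S_{A,t}$ and $\beta_A$ be the corresponding subvectors. An observer of these signals has training data $\mathcal I_t^A$ and current information $\mathcal F_t^A$, where

$$\mathcal I_t^A=\sigma(S_{A,r},p_r,D_{r+1}:r<t),\qquad \mathcal F_t^A=\mathcal I_t^A\vee\sigma(S_{A,t}).$$

Fund $j$ submits a square-integrable, $\mathcal F_t^j$-measurable order $x_{j,t}$. Noise traders buy $\sigma\nu_t$, where $\sigma>0$ and the $\nu_t$ are standard normal and independent of all other shocks. Liquidity providers demand $-p_t$. The claim is in zero net supply, so its price and return are

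$$p_t=\sum_jx_{j,t}+\sigma\nu_t,\qquad R_{t+1}=D_{t+1}-p_t. \tag{2}$$

Each fund stands for many identical price-taking investors. It maximizes the expectation of $xR_{t+1}-\gamma x^2/2$, where $\gamma\ge0$ is a holding cost. An *equilibrium* is thus a family of orders with

$$E[R_{t+1}\mid\mathcal F_t^j]=\gamma x_{j,t}\quad\text{for all }j,t. \tag{3}$$

We refer to $\gamma=0$ as *unlimited capital*. In that case, (3) says that no fund can predict returns.

**Proposition 1 (Equilibrium)** *An equilibrium exists, and its price process is unique. With $\alpha=1/(1+\gamma)$,*

$$p_t=\alpha\,S_t'\mu_t+\sigma\nu_t, \tag{4}$$

*where $\mu_t$ stacks the funds' posterior means $\mu_{j,t}=E[\beta_j\mid\mathcal I_t^j]$.*

If $\beta$ were known and $\gamma=0$, the return would be $\varepsilon_{t+1}-\sigma\nu_t$. Dispersed signals, market orders, and noise trading therefore create no predictability by themselves.

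### 2.3 Timing Strategies and Performance Evaluation

Consider an outside investor who is too small to move prices. She observes a nonrandom union $A$ of blocks. Her best forecast is $f_T^A=E[R_{T+1}\mid\mathcal F_T^A]$, and, as in KMZ, she holds a position equal to her forecast. We measure her expected return, out-of-sample $R^2$, and Sharpe ratio by

$$\mathcal E_P(A)=E[f_T^AR_{T+1}]=E[(f_T^A)^2],\qquad R_P^2(A)=\frac{\mathcal E_P(A)}{E[R_{T+1}^2]},\qquad SR_P(A)=\frac{\mathcal E_P(A)}{\sqrt{E[(f_T^AR_{T+1})^2]}}.$$

No algorithm with her information has a higher $R^2$. All limits below take $P,T\to\infty$ with $T/P\to\tau=1/c\in(0,\infty)$ and $|A|/P\to q$.

## 3 Equilibrium Learning in the Machine Learning Regime

### 3.1 The Limiting Equation

Two functions describe the limit. The first converts precision $g$ into estimation error:

$$\phi(g)=\int\frac{bx}{1+bxg}\,dH(x)\ \ \text{in case (C)},\qquad \phi(g)=E\big[\operatorname{Var}(B_1\mid\sqrt g\,B_1+\zeta)\big]\ \ \text{in case (S)}, \tag{5}$$

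where $\zeta$ is an independent standard normal variable. For Gaussian coefficients, the second formula equals the first with $H$ concentrated at one. In all cases $\phi(0)=b$, and $\phi$ is Lipschitz and strictly decreasing. In case (S) this follows from $\phi'(g)=-E[\operatorname{Var}(B_1\mid\sqrt gB_1+\zeta)^2]$ (Guo et al., 2011).

The second function measures noise. Put $s=(1+\gamma)\sigma$ and

$$\omega(q,x)=1+(1-q)x+\frac{s^2(1-q)(b-x)}{s^2+(1-q)(b-x)}. \tag{6}$$

This is the noise left in a dividend after an observer of a share $q$ of the signals has used the price, at a date when the market's estimation error is $x$. At $s=0$ we set the last term to zero.

Given a continuous path $m:[0,\infty)\to[0,b]$ of market errors, define $v(\tau;q)$ by

$$v(\tau;q)=\phi(\Gamma),\qquad \Gamma=\int_0^\tau\frac{dr}{\omega(q,m(r))+q\,\phi(\Gamma)}. \tag{7}$$

In equilibrium, the market's error must equal the error of an individual fund:

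$$m(\tau)=v(\tau;\kappa)\quad\text{for all }\tau\ge0. \tag{8}$$

**Lemma 1** *Let $s\ge0$. If the coefficients are Gaussian or $q=0$, then (7) has a unique solution, and $v$ is nondecreasing in the path $m$. Under Assumption 2, equation (8) has a unique continuous solution, which is reached by iterating $m\mapsto v(\cdot\,;\kappa)$ from any initial path. This solution is strictly decreasing in $\tau$, and it is continuous and nondecreasing in $s$.*

From now on, $m$ denotes this solution.

**Theorem 2 (Equilibrium Learning)** *Under Assumptions 1 and 2, the funds' exact posterior means satisfy*

$$(\beta-\mu_T)'\Psi(\beta-\mu_T)\to m(\tau)\quad\text{in }L^1.$$

### 3.2 Why the Market Learns Slowly

At $s=0$, the denominator in (7) is

$$1+(1-q)\,m(r)+q\,v(\tau;q).$$

This is the effective noise in the date-$r$ observation, as seen from date $\tau$. The observer's own signals contribute today's error $v(\tau;q)$, because she can refit them. All other signals contribute the error $m(r)$ that prevailed when the old price was set.

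When $q=1$, the old errors drop out. Equation (7) becomes

$$g\,(1+\phi(g))=\tau, \tag{9}$$

which for Gaussian coefficients is the usual equation for optimally shrunk ridge regression. Let $g_*$ be its smallest solution. For simple funds and $s=0$, equations (7) and (8) give instead

$$\int_0^\Gamma(1+\phi(g))\,dg=\tau. \tag{10}$$

Since $\phi$ is strictly decreasing, $\Gamma<g_*$. A market of simple funds learns as though it could use each observation only once.

## 4 Prediction and Performance in Equilibrium

### 4.1 The Failure of Market Efficiency

Let $m^0$ be the solution of (8) at $s=0$. Neither $m^0$ nor $g_*$ depends on $\gamma$ or $\sigma$.

**Theorem 3 (Complexity Prevents Efficiency)** *Let Assumptions 1 and 2 hold with $N\ge2$.*

*i) If $A$ contains all signals, then for every $\gamma\ge0$ and $\sigma>0$,*

$$\liminf\mathcal E_P(A)\ \ge\ m^0(\tau)-\phi(g_*)\ >\ 0. \tag{11}$$

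*ii) In case (S) with $\gamma=0$, there is a constant $K$, independent of $q$, such that $\limsup\mathcal E_P(A)\le Kq^2$ for every $q\in[0,1]$.*

More capital does not remove the predictability in (11), because each fund already trades until its own information is worthless at the margin. Less noise does not remove it either. What remains can be found only by fitting different funds' signals jointly.

### 4.2 The Virtue of Complexity

**Proposition 4** *Let Assumptions 1 and 2 hold with Gaussian coefficients, and let $q>0$. Write $m=m(\tau)$ and $d(q)=m-v(\tau;q)$. Then $\mathcal E_P(A)$ and $R_P^2(A)$ converge to*

$$\mathcal E(q)=q\,d(q)+q(1-\alpha)^2(b-m),\qquad R^2(q)=\frac{\mathcal E(q)}{1+\sigma^2+m+(1-\alpha)^2(b-m)}. \tag{12}$$

*If $\mathcal E(q)>0$, then $SR_P(A)\to SR(q)=\big(2+1/R^2(q)\big)^{-1/2}$.*

The proof shows that the investor's estimate of $\beta_A$ is asymptotically a weighted ridge regression. Her expected return has two sources. The second term of $\mathcal E(q)$ is predictability that funds see but leave unexploited because positions are costly. The first is predictability that no fund sees. Unlimited capital eliminates only the second.

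Formula (12) also shows that (11) is sharp for Gaussian coefficients: the bound is attained with $\gamma=0$ as $\sigma\to0$.

**Theorem 5 (Virtue of Complexity in Equilibrium)** *Let Assumptions 1 and 2 hold with Gaussian coefficients and $N\ge2$.*

*i) On $[\kappa,1]$, the function $d$ is strictly increasing and convex, with $d(\kappa)=0$. Hence $R^2(q)$, $R^2(q)/q$, and $SR(q)$ are strictly increasing, and $R^2(q)$ is convex.*

*ii) If $\gamma=0$, then $R^2(\kappa)=0$, and $R^2(q)/[q(q-\kappa)]$ is positive and nondecreasing on $(\kappa,1]$. In particular,*

$$R^2(2q)\ \ge\ 4R^2(q)\qquad\text{for }\kappa\le q\le1/2.$$

*iii) For a given $\phi$, the market's error $m(\tau)$ is strictly decreasing in $\kappa$.*

With $N$ complex funds, the feasible values of $q$ are the multiples of $1/N$. The factor $q(q-\kappa)$ is proportional to the number of pairs of the investor's signals that belong to different funds. Part iii) says that complexity also improves prices: the same signals are used more efficiently when they are held by fewer, larger funds.

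With $N=1$ and $\gamma=0$, formula (12) gives no predictability, as in Martin and Nagel (2022). As $\gamma\to\infty$, we have $\omega\to1+(1-q)b$ and $\mathcal E(q)\to q(b-v)$, which is KMZ's expected return under optimal shrinkage.¹

¹ The proof of part i) also applies in this limit. There, too, $R^2$ is convex and $R^2(q)/q$ is strictly increasing. This corrects the concavity claim for $R^2$ in Theorem 7 of the October 2022 version of KMZ. Their monotonicity claim is unaffected.

### 4.3 The Size of the Inefficiency

Take simple funds, Gaussian coefficients, and $\gamma=0$, and let $\sigma\to0$ in (12). By (9) and (10), the market's error $m$ and the pooled error $v$ solve

$$\frac1c=\frac1m-\frac1b+\log\frac bm,\qquad \frac1c=\frac1v-\frac1b+1-\frac vb,$$

and $R^2(1)=(m-v)/(1+m)$. For $b=1$, this $R^2$ is about $0.5\%$, $1.5\%$, and $2.7\%$ at $c=2$, $1$, and $1/2$, respectively.

The inefficiency can also be nearly total. As $b\to\infty$, we have $m/b\to e^{-1/c}$ and $v/b\to\max(1-1/c,0)$. For $c\le1$, it follows that $R^2(1)\to1$. The pooled model then predicts almost all return variation, although no fund can predict any of it.

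## 5 Other Trading Behavior

Funds in our economy do not see the current price when they trade. With unlimited capital and little noise, seeing it would tell them almost nothing about returns.

**Proposition 6** *Under Assumptions 1 and 2 with $\gamma=0$, every fund $j$ satisfies*

$$\limsup E\Big[\big(E[R_{T+1}\mid\mathcal F_T^j,p_T]\big)^2\Big]\le\sigma^2.$$

Our last result drops the equilibrium condition altogether. Funds may be strategic or forward looking, or may collude and use prices to communicate. Their signals may be correlated.

**Theorem 7 (Arbitrary Strategies)** *Let Assumption 1 hold with Gaussian coefficients, and let the eigenvalues of $\Psi$ lie in a fixed compact subset of $(0,\infty)$. Partition the signals among any number of funds, each holding at most $(1-\delta)P$ of them for a fixed $\delta>0$. Fix $\sigma>0$. Let prices be given by (2), for any square-integrable $\mathcal F_t^j$-measurable orders with $\sup_{P,t}E[p_t^2]<\infty$. If $A$ contains all signals, then $\liminf\mathcal E_P(A)>0$.*

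Unlike (11), this lower bound depends on $\sigma$. It is still caused by learning, since for known $\beta$ the orders $x_{j,t}=S_{j,t}'\beta_j$ eliminate predictability for every $\Psi$ and $\sigma$. The proof limits the information carried by prices, in the manner of communication lower bounds for distributed estimation (e.g., Braverman et al., 2016).

## 6 Conclusion

In the economy we study, the virtue of complexity survives competition among fully Bayesian investors. Prices add up the funds' current forecasts, but they do not revise past forecasts as knowledge improves. When signals are numerous relative to observations, this omission leaves returns predictable to an investor who fits the signals jointly.

We have taken the allocation of signals as given. Increasing returns to complexity suggest that a model with costly signal acquisition would favor large asset managers. Exact equilibria with limit orders, persistent signals, or overlapping information also remain open.

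# APPENDIX

## A Preliminaries

The letters $K$ and $k$ denote positive constants that may change from line to line. They may depend on the model's fixed parameters and on an upper bound for $T/P$, but not on $P$ or $A$. Relative entropy is denoted by $\mathrm{KL}$.

In Appendices A–C we replace $(S_t,\beta)$ by $(\Psi^{-1/2}S_t,\Psi^{1/2}\beta)$. Since $\Psi$ is block diagonal, this changes no information set. Thus $S_t\sim\mathcal N(0,I)$ and $\operatorname{Cov}(\beta)=b\Psi/P$. Choose $L$ such that $b\Psi\preceq LI$ in the Gaussian case and $B_i^2\le L$ in the bounded case.

Let $\mathcal G_t=\sigma(\beta,S_r,\nu_r,\varepsilon_{r+1}:r<t)$ be the full past, and put $Y_t=p_t/\alpha=S_t'\mu_t+s\nu_t$. We distinguish the subvector $\mu_{A,t}$ of $\mu_t$ from the pooled posterior mean $\mu_t^A=E[\beta_A\mid\mathcal I_t^A]$. For $a\in\mathbb R^A$, define

$$G_A(a)=\begin{pmatrix}|a|^2&a'\beta_A\\ a'\beta_A&|\beta_A|^2\end{pmatrix},\qquad M(x)=\begin{pmatrix}b-x&b-x\\ b-x&b\end{pmatrix},\qquad \Lambda=\begin{pmatrix}s^2&0\\0&1\end{pmatrix}.$$

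Write $G_{A,t}=G_A(\mu_{A,t})$, and omit $A$ when it contains all signals. Direct calculation gives

$$\omega(q,x)=C_{22}-C_{12}^2/C_{11}=1/(C^{-1})_{22}\qquad\text{for }C=\Lambda+(1-q)M(x). \tag{13}$$

By the Jensen and Minkowski inequalities, for every integer $n\ge1$,

$$E|\mu_{A,t}|^{2n}+E|\mu_t^A|^{2n}+E|\beta_A|^{2n}\le K_n(|A|/P)^n. \tag{14}$$

Convergence in probability of inner products of these vectors therefore implies convergence in every $L^n$.

Finally, put $\psi(\Delta)=\min(\|\Delta\|,\|\Delta\|^2)$. It satisfies $\psi(\Delta_1+\Delta_2)\le4\psi(\Delta_1)+4\psi(\Delta_2)$.

**Proof of Proposition 1.** Suppose that prices before date $t$ are determined. They are $\mathcal G_t$-measurable, and the blocks of $S_t$ are independent of each other and of $\mathcal G_t$. The orders $x_{j,t}=\alpha S_{j,t}'\mu_{j,t}$ therefore give

$$E[R_{t+1}\mid\mathcal F_t^j]=(1-\alpha)S_{j,t}'\mu_{j,t}=\gamma x_{j,t}.$$

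If two solutions differ by $\delta_j$ and $\delta=\sum_j\delta_j$, then $E[\delta\mid\mathcal F_t^j]=-\gamma\delta_j$. Hence $E\delta^2=-\gamma\sum_jE\delta_j^2\le0$, and the two prices coincide. Induction on $t$ completes the proof. □

**Proof of Lemma 1.** The function $\omega$ is nondecreasing and 1-Lipschitz in each of $x$ and $s^2$. Also, $1\le\omega\le\omega+q\phi\le1+b$. For Gaussian coefficients and $\tau>0$, equation (7) says that $F(\Gamma)=1$, where

$$F(g)=\int_0^\tau\frac{dr}{g\,\omega_r+q\,g\phi(g)},\qquad\omega_r=\omega(q,m(r)).$$

Since $g\phi(g)$ is increasing, $F$ decreases from $\infty$ to $0$, with $d\log F/d\log g\le-1/(1+b)$. There is thus a unique root, and it satisfies $\Gamma\le\tau$. It is continuous and strictly increasing in $\tau$, and nonincreasing in $(\omega_r)$.

Replacing $\omega_r$ by $\tilde\omega_r$ changes $\log F$ by at most $(1+b)\tau^{-1}\int_0^\tau|\omega_r-\tilde\omega_r|\,dr$. Consequently,

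$$|\Gamma-\tilde\Gamma|\le(1+b)^2\int_0^\tau|\omega_r-\tilde\omega_r|\,dr.$$

For $q=0$, these conclusions about $\Gamma$ are immediate for any prior. Since $\phi$ is Lipschitz, Picard iteration gives existence and uniqueness in (8), and Gronwall's inequality gives continuity in $s$. Monotonicity in $s$ is preserved by the iteration. Strict monotonicity in $\tau$ follows from that of $\Gamma$. □

We will use the entropy inequality

$$E_{\mathbb P}F\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^F. \tag{15}$$

The next lemma is a standard consequence; compare Bobkov and Götze (1999).

**Lemma 2** *Let $\mathbb P$ and $\mathbb Q$ be laws of $(\beta_A,O)$, and let $\theta=E_{\mathbb Q}[\beta_A\mid O]$. Suppose that $E_{\mathbb Q}[e^{\lambda'(\beta_A-\theta)}\mid O]\le e^{L|\lambda|^2/(2P)}$ for all $\lambda$. Then*

$$E_{\mathbb P}\big|E_{\mathbb P}[\beta_A\mid O]-\theta\big|^2\le\frac{2L}P\,\mathrm{KL}(\mathbb P\|\mathbb Q).$$

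**Proof.** Apply (15) to the two conditional laws given $O$, with $F=\lambda'(\beta_A-\theta)$ and $\lambda=(P/L)(E_{\mathbb P}[\beta_A\mid O]-\theta)$. Average over $O$ and use the chain rule for relative entropy. □

**Lemma 3** *Let $C,\hat C\succeq\Lambda$ and $\Delta=\hat C-C$. Then $\mathrm{KL}(\mathcal N(0,\hat C)\|\mathcal N(0,C))\le K\|\Delta\|^2$. If $C$ lies in a fixed bounded set, then both this entropy and $\|\hat C^{1/2}-C^{1/2}\|^2$ are at most $K\psi(\Delta)$.*

**Proof.** The relative entropies in the two directions sum to $\frac12\operatorname{tr}(\Delta C^{-1}\Delta\hat C^{-1})$, and the square root is Lipschitz on $\{C\succeq\Lambda\}$. This gives the quadratic bounds. If $C$ is bounded and $\|\Delta\|>1$, both quantities are at most $K(1+\operatorname{tr}\hat C)\le K\|\Delta\|$. □

## B Proof of Theorem 2

### B.1 Comparison With Ridge Regression

In this subsection the coefficients are Gaussian and $q>0$. Put $\omega_t=\omega(q,m(t/P))$.

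**Lemma 4** *Let $\tilde\beta$ be the posterior mean of $\beta_A$ given $(S_{A,t},\,S_{A,t}'\beta_A+\sqrt{\omega_t}\,\zeta_t)_{t<T}$, where the $\zeta_t$ are independent standard normal errors. Then $G_A(\tilde\beta)\to qM(v(\tau;q))$ in $L^2$.*

**Proof.** The posterior covariance is $\Sigma=P^{-1}J^{-1}$, where

$$J=(b\Psi_{AA})^{-1}+P^{-1}\sum_{t<T}S_{A,t}S_{A,t}'/\omega_t.$$

We use the following result of Silverstein and Bai (1995). Let $X$ be $n\times T$ with independent standard normal entries, and let $T/n\to y$. Let $J_0$ be nonrandom and symmetric, with limiting Stieltjes transform $u_0$. Let $W$ be nonrandom and diagonal, with limiting eigenvalue distribution $H_W$. Then the Stieltjes transform of $J_0+n^{-1}XWX'$ converges almost surely to the nonrandom solution of

$$u(z)=u_0\Big(z-y\int\frac{w\,dH_W(w)}{1+wu(z)}\Big).$$

Take $J_0=(b\Psi_{AA})^{-1}$, $W=\operatorname{diag}(|A|/(P\omega_t))$, and $y=\tau/q$. The spectra of $J$ and $J_0$ are bounded away from zero, so we may let $z\to0$. Since $u_0(-g)=\phi(g)$, the equation becomes (7). Thus $\operatorname{tr}\Sigma\to qv(\tau;q)$, boundedly.

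Given the signals, $\tilde\beta$ and $\beta_A-\tilde\beta$ are independent centered Gaussian vectors. Their covariances are $b\Psi_{AA}/P-\Sigma$ and $\Sigma$, both at most $(L/P)I$. The entries of $G_A(\tilde\beta)$ therefore have the stated limiting conditional means and conditional variances $O(1/P)$. □

**Lemma 5** *The exact pooled posterior mean satisfies*

$$E\psi\big(G_A(\mu_T^A)-qM(v(\tau;q))\big)\le K\delta_P+o(1),$$

*where*

$$\delta_P=\frac1P\sum_{t<T}E\psi\big(G_{A^c,t}-(1-q)M(m(t/P))\big).$$

**Proof.** Define

$$W_t=\big(Y_t-S_{A,t}'\mu_{A,t},\ D_{t+1}-S_{A,t}'\beta_A\big)'.$$

Given $\mathcal G_t$ and $S_{A,t}$, this vector is exactly $\mathcal N(0,\hat C_t)$, with $\hat C_t=\Lambda+G_{A^c,t}$. Let $\xi_t=\hat C_t^{-1/2}W_t$. The pair $(S_{A,t},\xi_t)$ is standard normal, independent of $\mathcal G_t$, and $\mathcal G_{t+1}$-measurable. These pairs are therefore independent over time and independent of $\beta$. Put

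$$C_t=\Lambda+(1-q)M(m(t/P)),\qquad\tilde W_t=C_t^{1/2}\xi_t.$$

The data $O=(S_{A,t},\,W_{1,t},\,S_{A,t}'\beta_A+W_{2,t})_{t<T}$ generate $\mathcal I_T^A$, because $\mu_{A,t}$ and then $Y_t$ can be recovered recursively. Let $\tilde O$ be the same array with $\tilde W$ in place of $W$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\beta_A,O)$ and $(\beta_A,\tilde O)$. The chain rule, convexity of relative entropy, and Lemma 3 give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_{t<T}E\,\mathrm{KL}\big(\mathcal N(0,\hat C_t)\|\mathcal N(0,C_t)\big)\le KP\delta_P.$$

Put $\rho_t=C_{t,12}/C_{t,11}$. By (13), $\tilde W_{2,t}-\rho_t\tilde W_{1,t}$ has variance $\omega_t$ and is independent of $\tilde W_{1,t}$. The posterior under $\mathbb Q$ is thus the Gaussian posterior of Lemma 4. Its mean is the weighted ridge estimator

$$\mathcal R(O)=\Sigma\sum_{t<T}S_{A,t}\,(D_{t+1}-\rho_tW_{1,t})/\omega_t.$$

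Lemma 2 yields

$$E|\mu_T^A-\mathcal R(O)|^2\le K\delta_P. \tag{16}$$

As a linear map of the responses, $\mathcal R$ has squared norm at most $L/P$. Indeed, $\omega_t\ge1$ implies $\Sigma\big(\sum_tS_{A,t}S_{A,t}'/\omega_t^2\big)\Sigma\preceq\Sigma$. With $\tilde\beta=\mathcal R(\tilde O)$, Lemma 3 then gives

$$E|\mathcal R(O)-\tilde\beta|^2\le\frac KP\sum_{t<T}E|W_t-\tilde W_t|^2\le K\delta_P.$$

Hence $x=|\mu_T^A-\tilde\beta|$ satisfies $Ex^2\le K\delta_P$.

Finally, $\Delta=G_A(\mu_T^A)-G_A(\tilde\beta)$ satisfies $\|\Delta\|\le K\big(x^2+x(|\tilde\beta|+|\beta_A|)\big)$. On the event $|\tilde\beta|^2+|\beta_A|^2\le3b$, we get $\psi(\Delta)\le Kx^2$ by treating $x\le1$ and $x>1$ separately. Off this event, $\psi(\Delta)\le K(x^2+|\tilde\beta|^2+|\beta_A|^2)$. By Lemma 4, the exceptional event has vanishing probability and the last two terms contribute $o(1)$. Thus $E\psi(\Delta)\le K\delta_P+o(1)$, and Lemma 4 finishes the proof. □

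### B.2 Complex Funds

For $r\ge0$, define the bounded function

$$e(r)=\limsup_{P\to\infty}\sum_{j=1}^NE\psi\big(G_{j,\lfloor rP\rfloor}-\kappa M(m(r))\big).$$

Apply Lemma 5 with $A$ equal to block $j$. Then $\mu_t^A=\mu_{j,t}$, $v(\cdot\,;\kappa)=m$, and $G_{A^c,t}=\sum_{l\ne j}G_{l,t}$. Summing over $j$ and applying the reverse Fatou lemma gives $e(r)\le K\int_0^re(u)\,du$ on every bounded interval. By Gronwall's inequality, $e\equiv0$.

It follows that $\delta_P\to0$ for every union of blocks. Applying Lemma 5 to each block once more, we obtain, whenever $T/P\to\tau$,

$$G_{A,T}\to qM(m(\tau))\quad\text{in }L^1. \tag{17}$$

Taking $A$ to contain all signals proves Theorem 2 in case (C). □

### B.3 Simple Funds

The Gronwall constant above grows with $N$, so case (S) needs a different argument. Let $U_t=[\mu_t,\beta]\in\mathbb R^{P\times2}$. The public observation at date $t$ is

$$Z_t=(Y_t,D_{t+1})'=U_t'S_t+(s\nu_t,\varepsilon_{t+1})'.$$

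In this subsection, put

$$\hat C_t=\operatorname{Cov}(Z_t\mid\mathcal G_t)=\Lambda+G_t,\qquad C_t=E[\hat C_t\mid Z_0,\dots,Z_{t-1}],\qquad\Delta_t=\hat C_t-C_t.$$

*Step 1: The public history reveals $\hat C_t$.* We claim that

$$P^{-1}\sum_{t<T}E\|\Delta_t\|^2\to0. \tag{18}$$

Let $\ell_t=E|\beta-\mu_t|^2$. Each $\mu_{i,t}$ is a martingale in its own fund's filtration, so $E|\mu_t-\mu_r|^2=\ell_r-\ell_t$ for $r\le t$. By (14) and the Cauchy–Schwarz inequality, $E\|\hat C_t-\hat C_r\|^2\le K\sqrt{\ell_r-\ell_t}$.

The matrices $Z_rZ_r'-\hat C_r$ are martingale differences with bounded second moments. Compare $C_t$ with the public estimator $n^{-1}\sum_{r=t-n}^{t-1}Z_rZ_r'$. For $t\ge n$, this gives

$$E\|\Delta_t\|^2\le K\big(n^{-1}+\sqrt{\ell_{t-n}-\ell_t}\big).$$

Since $\sum_{t\ge n}(\ell_{t-n}-\ell_t)\le nb$, the left side of (18) is at most $K(n^{-1}+\sqrt{n/P}+n/P)$. Taking $n=\lfloor\sqrt P\rfloor$ proves the claim.

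*Step 2: A small group is nearly independent given the public history.* Let $|A|\le\eta P$, where $0<\eta\le1$ is fixed. Given $\mathcal G_r$ and $Z_r$, the true law of the group's signals is

$$S_{A,r}\sim\mathcal N\big(U_{A,r}\hat C_r^{-1}Z_r,\ I-U_{A,r}\hat C_r^{-1}U_{A,r}'\big).$$

For $t\le T$, let $\mathbb P$ be the true law of $(\beta_A,(Z_r,S_{A,r})_{r<t})$. Define a reference law $\mathbb Q$ by drawing $\beta_A$ from the prior and then, date by date,

$$Z_r\sim\mathcal N(0,C_r),\qquad S_{A,r}\sim\mathcal N(U_{A,r}C_r^{-1}Z_r,\ I).$$

Here $C_r\succeq\Lambda$ and $\mu_{i,r}$ are computed from the generated history by fixed Borel versions of their equilibrium functions.

The relative entropy between the two date-$r$ kernels is

$$\mathrm{KL}\big(\mathcal N(0,\hat C_r)\|\mathcal N(0,C_r)\big)+\tfrac12\operatorname{tr}\big(G_{A,r}C_r^{-1}\Delta_r\hat C_r^{-1}\Delta_rC_r^{-1}\big)+\tfrac12\sum_{l=1}^2\big(-\lambda_l-\log(1-\lambda_l)\big),$$

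where $\lambda_1,\lambda_2$ are the eigenvalues of $\hat C_r^{-1}G_{A,r}$. By Lemma 3 and (14), the first two terms have expectation at most $K(E\|\Delta_r\|^2)^{1/2}$.

For the third term, $\hat C_r\succeq\Lambda+G_{A,r}$ implies $\lambda_l/(1-\lambda_l)\le K\|G_{A,r}\|$. Also, $-\lambda-\log(1-\lambda)\le\lambda^2/(1-\lambda)^2$. By (14), this term has expectation at most $K\eta^2$. The chain rule, convexity, and (18) now give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le P\big(K\eta^2+o(1)\big), \tag{19}$$

uniformly in $A$ and $t\le T$.

*Step 3: Posteriors are nearly univariate.* Write $C_r^{-1}Z_r=(a_r,e_r)'$. Under $\mathbb Q$, the path $Z$ is independent of $\beta_A$, and

$$S_{i,r}-a_r\mu_{i,r}=e_r\beta_i+\zeta_{i,r},$$

where the $\zeta_{i,r}$ are standard normal and independent of each other and of $(\beta_A,Z)$. Define

$$\hat\Gamma_t=\frac1P\sum_{r<t}e_r^2,\qquad h_{i,t}=\frac1{\sqrt P}\sum_{r<t}e_r(S_{i,r}-a_r\mu_{i,r}).$$

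The posterior of $(B_i)_{i\in A}$ under $\mathbb Q$ is a product measure. Its $i$th factor is the prior tilted by $\exp(h_{i,t}x-\hat\Gamma_tx^2/2)$. Let $\theta_{i,t}$ be the resulting posterior mean of $\beta_i$. It is $\mathcal I_t^i$-measurable and does not depend on $A$.

Lemma 2 applies, directly for a Gaussian prior and by Hoeffding's lemma for a bounded one. Moreover, $\mu_{i,t}$ is the conditional expectation of the $i$th coordinate of $\mu_t^A$ given $\mathcal I_t^i$. Hence

$$E|\mu_t^A-\mu_{A,t}|^2+E|\mu_{A,t}-\theta_{A,t}|^2=E|\mu_t^A-\theta_{A,t}|^2\le K\eta^2+o(1). \tag{20}$$

*Step 4: Aggregation.* Under $\mathbb Q$ and given $Z$, we have $h_{i,t}=\hat\Gamma_tB_i+\hat\Gamma_t^{1/2}\zeta_i$ with independent standard normal $\zeta_i$. The pairs $(\sqrt P\theta_{i,t},B_i)$ are therefore i.i.d., with second moment matrix $M(\phi(\hat\Gamma_t))$. By Jensen's inequality they are uniformly sub-Gaussian.

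Let $F$ be any entry of $PG_A(\theta_{A,t})-|A|M(\phi(\hat\Gamma_t))$. It is a sum of conditionally independent, centered, sub-exponential variables. Thus $E_{\mathbb Q}e^{\lambda|F|}\le2e^{K|A|\lambda^2}$ for $0\le\lambda\le k$. Apply (15) to $\lambda|F|$ with $\lambda=k\sqrt\eta$, and use (19). Under the true law,

$$E|F|/P\le K\eta^{3/2}+o(1). \tag{21}$$

Now split an arbitrary set $A$ into at most $K/\eta$ groups of size at most $\eta P$. Sum (20) and (21) over the groups, let $P\to\infty$, and then let $\eta\to0$. This gives $E|\mu_t-\theta_t|^2\to0$ and, by the Cauchy–Schwarz inequality,

$$E\big\|G_{A,t}-(|A|/P)\,M(\phi(\hat\Gamma_t))\big\|\to0\quad\text{uniformly in }t\le T. \tag{22}$$

*Step 5: The differential equation.* We have $E[e_r^2\mid\mathcal G_r]=(C_r^{-1}\hat C_rC_r^{-1})_{22}$, which is within $K\|\Delta_r\|$ of $(\hat C_r^{-1})_{22}$. The martingale part of $\hat\Gamma_t$ has variance $O(1/P)$. Inversion is Lipschitz on $\{C\succeq\Lambda\}$, so (13), (18), and (22) imply

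$$\max_{t\le T}E\Big|\hat\Gamma_t-\frac1P\sum_{r<t}\frac1{\omega(0,\phi(\hat\Gamma_r))}\Big|\to0.$$

The function $g\mapsto1/\omega(0,\phi(g))$ is Lipschitz. By the discrete Gronwall inequality, $\max_{t\le T}E|\hat\Gamma_t-\Gamma(t/P)|\to0$, where

$$\Gamma'=1/\omega(0,\phi(\Gamma)),\qquad\Gamma(0)=0.$$

This is (7)–(8) with $\kappa=0$, so $\phi(\Gamma(r))=m(r)$. Equation (22) now yields (17), which proves Theorem 2 in case (S). For Gaussian coefficients, it also yields $\delta_P\to0$ in Lemma 5. □

## C Proofs of the Performance Results

By (4), $f_T^A=S_{A,T}'(\mu_T^A-\alpha\mu_{A,T})$. We drop the time subscript where possible. Since $E[(\mu^A-\mu_A)'\mu_A]=0$,

$$\mathcal E_P(A)=E|\mu^A-\mu_A|^2+(1-\alpha)^2E|\mu_A|^2. \tag{23}$$

The first term equals $E|\beta_A-\mu_A|^2-E|\beta_A-\mu^A|^2$.

**Proof of Proposition 4.** Write $v=v(\tau;q)$. By (17), both $|\mu_A|^2$ and $\mu_A'\beta_A$ converge to $q(b-m)$. So does $\mu_A'\mu^A=E[\mu_A'\beta_A\mid\mathcal I_T^A]$. Since $\delta_P\to0$, Lemma 5 shows that $|\mu^A|^2$ and $\beta_A'\mu^A$ converge to $q(b-v)$.

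Given $\mathcal G_T$, the forecast $f_T^A$ and the return $R_{T+1}=S_T'(\beta-\alpha\mu)+\varepsilon_{T+1}-\sigma\nu_T$ are centered and jointly Gaussian. The variance of the forecast and its covariance with the return both converge to

$$q\big[b-v-2\alpha(b-m)+\alpha^2(b-m)\big]=\mathcal E(q).$$

The variance of the return converges to $\mathcal V=1+\sigma^2+m+(1-\alpha)^2(b-m)$. By (14) we may take expectations. The Gaussian fourth moment formula gives $E[(f_T^AR_{T+1})^2]\to2\mathcal E(q)^2+\mathcal E(q)\mathcal V$, and the claims follow. □

**Proof of Theorem 5.** The argument is valid for every $s\ge0$. Fix $\tau$, write $\bar m=m(\tau)$, and put

$$a_r(q)=\omega(q,m(r))+q\bar m.$$

For $r<\tau$ we have $m(r)>\bar m$. By (6), $a_r$ is then concave, strictly decreasing, and at least $1+\bar m$. For $q\in[\kappa,1]$ and $y\in[0,\bar m]$, define

$$h(q,y)=\Big(\int_0^\tau\frac{dr}{a_r(q)-y}\Big)^{-1}=\min_{\int_0^\tau w=1}\int_0^\tau(a_r(q)-y)\,w(r)^2\,dr.$$

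The second equality follows from the Cauchy–Schwarz inequality. It shows that $h$ is jointly concave. The first expression shows that $h$ is strictly decreasing in both arguments.

The map $h\mapsto\phi(1/h)=\int\frac{bxh}{h+bx}\,dH(x)$ is concave and strictly increasing. Therefore

$$\Phi(q,y)=\bar m-\phi\big(1/h(q,y)\big)$$

is jointly convex and strictly increasing in both arguments. Equation (8) gives $\Phi(\kappa,0)=0$, so $0\le\Phi<\bar m$. Equation (7) reads $d=\Phi(q,qd)$.

Set $d_0=0$ and $d_{n+1}(q)=\Phi(q,q\,d_n(q))$. If $d_n$ is nonnegative, nondecreasing, and convex, then so are $q\,d_n(q)$ and $d_{n+1}$. The sequence increases in $n$ and is bounded by $\bar m$. Its limit solves (7), so by uniqueness it equals $d$. Thus $d$ is convex and nondecreasing, with $d(\kappa)=0$. It is strictly increasing because $\Phi$ is. Together with (12), this proves part i).

Convexity and $d(\kappa)=0$ make $d(q)/(q-\kappa)$ nondecreasing. When $\gamma=0$, $R^2(q)$ is proportional to $q\,d(q)$. Part ii) follows, since $2q(2q-\kappa)\ge4q(q-\kappa)$.

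For part iii), let $\kappa'>\kappa$, and start the iteration of Lemma 1 for $\kappa'$ at the equilibrium path for $\kappa$. By part i), the first iterate is strictly lower at every $\tau>0$. By monotonicity of the map, later iterates are no higher than the first. □

**Proof of Theorem 3.** Part ii) follows from (20) and (23).

For part i) with Gaussian coefficients, Proposition 4 and Lemma 1 give

$$\mathcal E(1)\ge m(\tau)-v(\tau;1)\ge m^0(\tau)-\phi(g_*).$$

The right side is $d(1)$ at $s=0$. It is positive by the preceding proof, since $\kappa<1$.

For bounded coefficients, we use Theorem 1 of Bayati and Montanari (2011). It applies to regression with i.i.d. Gaussian regressors, i.i.d. bounded coefficients, Gaussian errors, and $T/P\to\tau$. Run approximate message passing with the scalar posterior mean as its Lipschitz denoiser. Their theorem states that the squared error of the $n$th iterate converges almost surely to $\phi(g_n)$, where

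$$g_0=0,\qquad g_{n+1}=\tau/(1+\phi(g_n)).$$

The errors are bounded, so they also converge in mean. Since $g_n\uparrow g_*$ and the posterior mean is optimal, $\limsup E|\beta-\mu^A|^2\le\phi(g_*)$. Equation (23), Theorem 2, and Lemma 1 give the first inequality in (11). The second follows by comparing (9) and (10). □

**Proof of Proposition 6.** Define $W_T$ and $\hat C=\Lambda+G_{A^c,T}$ as in Lemma 5, with $A$ equal to block $j$. Since $\gamma=0$,

$$R_{T+1}=S_{j,T}'(\beta_j-\mu_{j,T})+(W_{2,T}-W_{1,T}).$$

Given $\mathcal F_T^j$, observing $p_T$ is equivalent to observing $W_{1,T}$.

Condition the second term on the larger information set $(\mathcal G_T,S_{j,T},W_{1,T})$. By (17), its conditional mean has second moment

$$E\Big[\frac{(\hat C_{12}-\hat C_{11})^2}{\hat C_{11}}\Big]\to\frac{\sigma^4}{\sigma^2+(1-\kappa)(b-m(\tau))}\le\sigma^2.$$

The conditional mean of the first term given $(\mathcal F_T^j,p_T)$ has second moment $E|E[\beta_j\mid\mathcal I_T^j,W_{1,T}]-\mu_{j,T}|^2$. In case (S), this is at most $b/P$. In case (C), append $W_{1,T}$ to the data $O$ in Lemma 5. This adds $O(1)$ to the relative entropy and leaves the reference posterior unchanged. By the argument for (16), both posterior means are within $o(1)$ of $\mathcal R(O)$ in $L^2$. The first term is therefore negligible in both cases. □

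## D Proof of Theorem 7

We return to the original coordinates. Merge the funds into two groups, labeled 1 and 2, each holding at least $\min(\delta,1/3)P$ signals. Let $P_2$ be the size of group 2. Let $X=[X_1,X_2]$ have rows $S_t'/\sqrt P$, and let $y$ have entries $D_{t+1}/\sqrt P$, for $t<T$.

Past prices are functions of $(X,y)$ and independent noise. The pooled posterior mean is therefore $\hat\beta=bX'u$, where $u=(I+bXX')^{-1}y$. In particular,

$$X_1'u=\hat\beta_1/b,\qquad X_2'u=\hat\beta_2/b,\qquad X_2\hat\beta_2=y-u-X_1\hat\beta_1. \tag{24}$$

*Step 1: Reduction to estimation.* Let $\theta_j=\Psi_{jj}^{-1}E[S_{j,T}x_{j,T}\mid\mathcal I_T^j]$ for each fund $j$, and stack these vectors into $\theta$. Given the past, $x_{j,T}-S_{j,T}'\theta_j$ is a function of $S_{j,T}$ that is uncorrelated with $S_{j,T}$. Since $S_T$ is Gaussian, it is uncorrelated with all of $S_T$. Hence

$$\mathcal E_P(A)\ge E[(\hat\beta-\theta)'\Psi(\hat\beta-\theta)]\ge kE|\hat\beta_1-\theta_1|^2.$$

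Here $\theta_1$, the part of $\theta$ belonging to group 1, is a function of $(X_1,y,p)$, with $p=(p_t)_{t<T}$. It suffices to find $\eta>0$ such that $|\hat\beta_1-\theta_1|\le\eta$ has probability at most $1/2+o(1)$.

*Step 2: A regular event.* With probability tending to one:

- $\|X\|\le K$, and $X_1$ has at least $kP$ singular values exceeding $k$.
- Both $|u|$ and $|\hat\beta_2|$ lie in $[k,K]$.

The first statement follows from the Gaussian norm bound and the law of large numbers, which gives $\|X_1\|_F^2,\|X_2\|_F^2\ge kP$. The bounds on $|u|$ follow from $k\le|y|\le K$. Given $X$, the vector $\hat\beta_2$ is centered Gaussian with covariance $(b^2/P)X_2'(I+bXX')^{-1}X_2$. This matrix has norm at most $b/P$ and trace in $[k,b]$, which gives the bounds on $|\hat\beta_2|$.

For $0<\eta<1$, let $\Omega_\eta$ be the intersection of this event with $\{|\hat\beta_1-\theta_1|\le\eta\}$. The constants below do not depend on $\eta$.

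*Step 3: Prices and dividends carry limited information.* Let $\mathbb P$ be the true law of $(X,y,p)$. Under $\mathbb Q$, let $X$ keep its law, and let the pairs $(p_t,D_{t+1})$ be i.i.d. $\mathcal N(0,I)$ and independent of $X$.

Under the true law, given $\mathcal G_t$ and $S_t$, each pair is Gaussian with covariance $\operatorname{diag}(\sigma^2,1)$. Its mean has bounded second moment. The chain rule and convexity give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le KP$.

*Step 4: $\Omega_\eta$ is very unlikely under $\mathbb Q$.* Condition on $(X_1,y,p)$, with $X_1$ satisfying the bounds of Step 2. Put $n=T+P_2$. By (24), on $\Omega_\eta$ the pair $(u,\hat\beta_2)$ lies in the fixed set

$$\{(u,w):\ |u|,|w|\in[k,K],\ |X_1'u-\theta_1/b|\le\eta/b\}.$$

In at least $kP$ orthogonal directions, this set is confined to a ball of radius $K\eta$. It therefore contains an $\eta$-net with at most $K^P\eta^{-(n-kP)}$ points.

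If $(u,\hat\beta_2)$ is within $\eta$ of a net point $(u_0,w_0)$, then (24) implies

$$\big|(X_2w_0,\ X_2'u_0)-(y-u_0-X_1\theta_1,\ w_0/b)\big|\le K\eta. \tag{25}$$

Under $\mathbb Q$, the entries of $X_2$ are conditionally Gaussian with covariance at least $(k/P)I$. For any $a$ and any $e\perp w_0$, the variable $a'X_2w_0+e'X_2'u_0$ thus has variance at least

$$\frac kP\|aw_0'+u_0e'\|_F^2=\frac kP\big(|a|^2|w_0|^2+|u_0|^2|e|^2\big).$$

The Gaussian vector $(X_2w_0,X_2'u_0)$ consequently has covariance at least $(k/P)I$ on a subspace of dimension $n-1$. Since $n$ is of order $P$, the probability of (25) is at most $(K\eta)^{n-1}$. A union bound over the net gives

$$\mathbb Q(\Omega_\eta)\le K^P\eta^{kP-1}.$$

Finally, (15) applied to a multiple of the indicator of $\Omega_\eta$ gives

$$\mathbb P(\Omega_\eta)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\Omega_\eta))}.$$

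For a sufficiently small fixed $\eta$, the right side is at most $1/2$ for all large $P$. Steps 1 and 2 then give $\liminf\mathcal E_P(A)\ge k\eta^2/2>0$. □
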